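# A Sharp $T^2$ Sample Threshold for Exact Topology Learning with Ill-Conditioned, Block-Independent Cyclostationary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apart from degenerate cases, the topology of a linear network with cyclostationary inputs of period $T$ can be read from the inverse spectrum of the lifted outputs. This article determines how much data is needed. We consider uniformly stable networks with a fixed number of nodes, discretized by Tustin's method. The inputs are Gaussian and independent between periods. Their covariance within a period is unknown and has dynamic range up to $\kappa$, where $T\ll\kappa\le T^{O(1)}$. Every edge must contribute a fixed Kullback–Leibler divergence per period. For this class, the worst-case number of samples is $(1+o(1))T^2$ as $T\to\infty$. With $(1-\epsilon)T^2$ samples, no algorithm asymptotically beats guessing at deciding whether two capacitors are joined by a resistor. With $(1+\epsilon)T^2$ samples, a penalized likelihood recovers every topology, including those with loops.

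## I. INTRODUCTION

Power grids, thermal networks and rotating machines are driven by disturbances whose statistics repeat every $T$ samples. When such a system cannot be perturbed, its interconnections must be inferred from recorded node states, and the length of the record is the main cost. Fine sampling makes $T$ large, so it matters how this length grows with $T$.

For stationary inputs, Wiener filtering recovers the moral graph [2], and the phase of the filters removes its spurious links in physical networks [3]. The first step was extended to cyclostationary inputs in [4]. Doddi, Talukdar, Deka and Salapaka [1] supplied the second. They lift each series to a $T$-variate stationary one, and prune a link when its block of the inverse power spectral density (PSD) is positive semi-definite. Complex weights and hidden nodes are treated in [5]. These guarantees assume the exact spectrum. The finite-sample guarantees in [6]–[8] and the lower bounds in [7], [9] concern stationary inputs. We know of no earlier lower bound in terms of the period.

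In this article we show that $T$ periods, or $T^2$ samples, is a sharp threshold for the model of [1] (Theorem 2.1). We assume a fixed number $m$ of nodes, uniform stability, Gaussian inputs with independent periods, and a margin on each edge. The allowed dynamic range of the inputs is polynomial in $T$ and much larger than $T$ times the margin.

The lower bound applies to every algorithm. It holds for a two-node Resistor-Capacitor (RC) circuit, even when an observer who knows the input covariance needs only one period. The upper bound holds for arbitrary graphs. By comparison, the Welch estimate inverted in [1] is an $mT\times mT$ matrix of rank at most the number of periods, so it is singular below $mT^2$ samples. The factor $m$ can therefore be removed, but neither the exponent nor the constant in $T^2$ can be lowered.

The closest analogue is in adaptive radar. There, sample matrix inversion needs as many training vectors as dimensions [10], and shrinkage is used when fewer are available [11]. Those results analyze particular families of filters with signal-free training data. Here the inputs are never observed separately, and they circulate through feedback loops.

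We borrow several tools. Integrating out the loadings of a factor model is the device behind dual principal component analysis [12]. Our criterion is a Gaussian likelihood of the kind used in source separation [13]. Its analysis uses Maurey–Pisier interpolation [14] and Bristol's relative gain [15].

Section II gives the model and the main theorem. Section III proves the lower bound, and Section IV presents the matching algorithm. Section V concludes.

**Notation:**

- $A'$, $A^*$: transpose and conjugate transpose; $\operatorname{Re}A:=(A+A^*)/2$; $\iota:=\sqrt{-1}$
- $\|A\|$, $\|A\|_F$: spectral and Frobenius norms; $\|\mathsf A\|_\infty:=\max_{|z|=1}\|\mathsf A(z)\|$
- $\boldsymbol B_i$: the $mT\times T$ matrix selecting node $i$, so that $K_{ij}=\boldsymbol B_i'K\boldsymbol B_j$
- $\psi(y):=y-1-\log y$; TV: total variation distance
- $C,c$: positive constants depending only on the fixed parameters $m,l,\Lambda,\lambda,\gamma,\epsilon$ below. The period $T$ is large in terms of these.

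## II. LINEAR DYNAMICAL SYSTEM WITH UNKNOWN CYCLOSTATIONARY INPUTS

### A. The Network and Its Inputs

Node $i\in\{1,\dots,m\}$ obeys
$$\sum_{\nu=0}^{l_i}a_{\nu,i}\frac{d^\nu x_i}{dt^\nu}=\sum_{j\ne i}b_{ij}(x_j-x_i)+p_i,\qquad b_{ij}\ge0,\quad 1\le l_i\le l,$$
with real coefficients. This is the model of [1] with the leak $a_{0,i}$ of [5], without which the network has a pole at zero frequency.

As in [1], the data follow the Tustin discretization, in which $d/dt$ becomes $2(1-z^{-1})/(\Delta t\,g(z))$ with $g(z):=1+z^{-1}$. Multiplying equation $i$ by $g^{l_i}$ gives
$$\mathsf A(z)x=u,\qquad \mathsf A_{ij}=-b_{ij}\,g^{l_i}\quad(i\ne j).\tag{1}$$
Here $\mathsf A$ is a polynomial of degree at most $l$ in $z^{-1}$, and the noise $e_i$ of [1] is $u_i/\mathsf A_{ii}$. The topology is $\mathcal E(\mathsf A):=\{\{i,j\}:b_{ij}+b_{ji}>0\}$.

Fix $m\ge2$, $l\ge1$, $\Lambda\ge2$ and $0<\lambda<1$. Let $\Theta$ be the set of networks (1) satisfying
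$$\|\mathsf A(z)\|\le\Lambda,\qquad\|\mathsf A(z)^{-1}\|\le\Lambda\qquad(\lambda\le|z|\le\infty).$$

The blocks $U_i(k):=[u_i(kT),\dots,u_i(kT+T-1)]'$ are independent over $i$ and $k$, with
$$U_i(k)\sim N(0,\Sigma_i),\qquad\kappa^{-1}I\preceq\Sigma_i\preceq I.\tag{2}$$
We call $\kappa$ the dynamic range. The matrix $\Sigma:=\operatorname{diag}(\Sigma_1,\dots,\Sigma_m)$ is unknown. A *record of $n$ periods* is the steady-state output $x(t)$ for $-l\le t<nT$.

### B. Lifting to Vector Stationary Processes

A scalar filter $\mathsf h$ with impulse response $h$ acts on blocks through the $T\times T$ matrix with entries
$$\sum_k h(kT+a-b)e^{-\iota k\omega}=\frac1T\sum_{z^T=e^{\iota\omega}}z^{a-b}\,\mathsf h(z).$$
(Lemma 2.1 of [1] keeps a single root. We need the whole sum.) This lift has eigenvalues $\mathsf h(z_1),\dots,\mathsf h(z_T)$, where the $z_t$ are the $T$-th roots of $e^{\iota\omega}$. Its orthonormal eigenvectors do not depend on $\mathsf h$.

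Write $\mathbb A(\omega)$ and $\mathbb G(\omega)$ for the lifts of $\mathsf A$ and $g$. The lifted output $X(k)$ has inverse PSD $K=\mathbb A^*\Sigma^{-1}\mathbb A$. Expanding this product gives the property on which [1] is based:
$$\{i,j\}\notin\mathcal E(\mathsf A)\ \Longrightarrow\ K_{ij}=\sum_{a\ne i,j}b_{ai}b_{aj}(\mathbb G^{l_a})^*\Sigma_a^{-1}\mathbb G^{l_a}\succeq0.\tag{3}$$

### C. The Margin of a Network

No finite record detects arbitrarily faint edges, so a measure of strength is needed. Let $(\mathsf A,\Sigma)$ be the true model. For a candidate $\tilde{\mathsf A}\in\Theta$, define
$$D(\tilde{\mathsf A}):=\min_{\tilde\Sigma}\frac1{4\pi}\int_0^{2\pi}\sum_y\psi(y)\,d\omega.\tag{4}$$
Here $\tilde\Sigma\succ0$ is block diagonal, $\tilde K:=\tilde{\mathbb A}^*\tilde\Sigma^{-1}\tilde{\mathbb A}$, and $y$ runs over the eigenvalues of $K^{-1}\tilde K$. This is the Kullback–Leibler divergence per period from the truth to the best model with dynamics $\tilde{\mathsf A}$.

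The *margin* of $(\mathsf A,\Sigma)$ is the infimum of $D(\tilde{\mathsf A})$ over candidates that omit a true edge. It is infinite if there are no edges.

The candidate's residual is $\tilde u:=\tilde{\mathsf A}x=\mathsf Mu$, where $\mathsf M:=\tilde{\mathsf A}\mathsf A^{-1}$ has lift $\mathbb M$. Put $\Gamma_i:=\operatorname{Cov}\tilde U_i(k)$ and $\Gamma:=\operatorname{diag}(\Gamma_i)$. The numbers $y$ are the eigenvalues of $\tilde\Sigma^{-1}\mathbb M\Sigma\mathbb M^*$, so the frequency average of $\sum y$ is $\operatorname{tr}\tilde\Sigma^{-1}\Gamma$. By Jensen's formula, the average of $\log|\det\mathbb M|$ is $T\log|\det\mathsf M(\infty)|$. Hence the minimum in (4) is attained at $\tilde\Sigma=\Gamma$, and
$$D(\tilde{\mathsf A})=\frac12\sum_i\log\frac{\det\Gamma_i}{\det\Sigma_i}-T\log|\det\mathsf M(\infty)|.\tag{5}$$

An edge that clearly violates the semi-definiteness in (3) has a margin.

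**Lemma 2.1.** Let $0<\tau\le1$ and $\alpha_i,\alpha_j>0$. Suppose that at every $\omega$ there is a $T\times s$ matrix $W$ with $W^*K_{ii}W\preceq\alpha_iI$ and $W^*K_{jj}W\preceq\alpha_jI$, such that $s^{-1}\operatorname{tr}W^*K_{ij}W$ is at distance at least $\tau\sqrt{\alpha_i\alpha_j}$ from $[0,\infty)$. Then $D(\tilde{\mathsf A})\ge s\tau^2/8$ whenever $\{i,j\}\notin\mathcal E(\tilde{\mathsf A})$.

*Proof.* Put $W_i:=K^{1/2}\boldsymbol B_iW$. Applying (3) to $\tilde K$ gives
$$s\tau\sqrt{\alpha_i\alpha_j}\le|\operatorname{tr}W^*(\tilde K-K)_{ij}W|=\big|\operatorname{tr}\,(K^{-1/2}\tilde KK^{-1/2}-I)W_jW_i^*\big|.$$
The matrix $W_jW_i^*$ has rank at most $s$ and norm at most $\sqrt{\alpha_i\alpha_j}$. By von Neumann's trace inequality, the $s$ largest values of $|y-1|$ have mean at least $\tau$. Since $\psi(y)\ge\psi(1+|y-1|)$, convexity gives $\sum\psi(y)\ge s\psi(1+\tau)\ge s\tau^2/4$. Integrating over $\omega$ finishes the proof. ∎

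Let $\mathcal C(\kappa,\rho)$ be the set of models with $\mathsf A\in\Theta$, inputs (2), and margin at least $\rho$. The minimax error from a record of $n$ periods is
$$\mathcal R_T(n):=\inf_{\hat{\mathcal E}}\ \sup_{\mathcal C(\kappa,\rho)}\ \mathbb P\big(\hat{\mathcal E}\ne\mathcal E(\mathsf A)\big).$$

**Theorem 2.1.** Fix $\gamma>0$ and $0<\epsilon<1$. Let $T\to\infty$ with
$$T^{-1/7}\le\rho=o(T),\qquad\kappa/(\rho T)\to\infty,\qquad\kappa\le T^\gamma.$$

1. If $n\le(1-\epsilon)T$, then $\liminf\mathcal R_T(n)\ge1/2$.
2. If $n\ge(1+\epsilon)T$, then $\mathcal R_T(n)\to0$.

The two parts follow from Theorems 3.2 and 4.1.

**Remark 1.** Within this range the threshold does not depend on the margin. For $\kappa=T^2$, it is the same whether an edge contributes one nat per period or $T^{0.99}$ nats.

## III. LIMITS OF LEARNING THE STRUCTURE FROM FEW PERIODS

### A. An Input with a Hidden Quiet Subspace

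Fix $0<\epsilon<1/2$, let $\kappa\ge2$, and put $s:=\lceil\epsilon T\rceil$. Draw a standard Gaussian $T\times(T-s)$ matrix $F$ once, and set
$$\Sigma_2:=\kappa^{-1}I+\frac{FF'}{10T},\qquad\Sigma_i:=I\quad(i\ne2).\tag{6}$$
On the $s$-dimensional kernel of $F'$, input 2 has variance only $\kappa^{-1}$. A weak signal entering node 2 is conspicuous in this quiet subspace. We show that a short record cannot exploit it.

We use the following bound [16]. With probability at least $1-2e^{-t^2/2}$, a standard Gaussian $a\times b$ matrix with $a\ge b$ has all its singular values in
$$[\sqrt a-\sqrt b-t,\ \sqrt a+\sqrt b+t].\tag{7}$$
In particular, with probability at least $1-2e^{-cT}$ we have $\|F\|^2\le5T$, and then (6) satisfies (2).

**Lemma 3.1.** If $v,w$ are centered, jointly Gaussian vectors and $\operatorname{Cov}v\succeq\sigma^2I$, then the TV distance between their laws is at most $5(\mathbb E|w-v|^2)^{1/2}/\sigma$.

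*Proof.* Multiply both vectors by $(\operatorname{Cov}v)^{-1/2}$, and let $h^2$ be the new value of $\mathbb E|w-v|^2$. It suffices to show $\mathrm{TV}\le5h$, and we may assume $h\le1/5$. Bessel's inequality gives $\|\mathbb E(w-v)v'\|_F\le h$, so
$$\|\operatorname{Cov}w-I\|_F\le2h+h^2\le2.2h<1/2.$$
Since $\psi(1+t)\le t^2$ for $|t|\le1/2$, the divergence of $w$ from $v$ is at most $(2.2h)^2/2$. Pinsker's inequality gives $\mathrm{TV}\le1.1h$. ∎

Let $\mathbb P_{\mathsf A}$ be the law of the record under the inputs (6), averaged over $F$.

**Theorem 3.1.** For all $\mathsf A,\tilde{\mathsf A}\in\Theta$, all $\kappa\ge2$ and $1\le n\le(1-2\epsilon)T$,
$$\mathrm{TV}(\mathbb P_{\mathsf A},\mathbb P_{\tilde{\mathsf A}})\le C\sqrt{nT}\,\|\mathsf A-\tilde{\mathsf A}\|_\infty+Ce^{-cT}.$$

*Proof.* Write
$$U_2(k)=\kappa^{-1/2}\eta(k)+(10T)^{-1/2}F\zeta(k),$$
with independent standard Gaussian vectors $\eta(k)$ and $\zeta(k)$. Condition on the whole sequence $\zeta$, leaving $F$ random. The inputs are then centered and jointly Gaussian.

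Let $S:=[\zeta(-1),\dots,\zeta(n-1)]$. On these $n+1$ periods, input 2 has conditional covariance
$$\big(\kappa^{-1}I+S'S/(10T)\big)\otimes I_T.$$
We have $\sqrt{T-s}-\sqrt{n+1}\ge(\epsilon T-2)/(2\sqrt T)$. By (7), $S'S\succeq(\epsilon^2T/16)I$ outside an event of probability $2e^{-cT}$. Outside that event, the conditional covariance of all inputs on $-T\le t<nT$ is at least $(\epsilon^2/160)I$, whatever the value of $\kappa$.

Drive both networks by the same input: $x=\mathsf A^{-1}u$ and $\tilde x=\tilde{\mathsf A}^{-1}u$. Let $\hat x$ be the response of $\mathsf A$ when $u$ is set to zero before time $-T$. On $-T\le t<nT$, the input is obtained from $\hat x$ by a square block Toeplitz matrix of norm at most $\Lambda$. So, outside the exceptional event, the conditional covariance of $\hat x$ on the record is at least $\epsilon^2I/(160\Lambda^2)$.

Without conditioning, $u$ is white with covariance at most $I$. The impulse response of $\mathsf A^{-1}$ has norm at most $\Lambda\lambda^t$ at lag $t$, and $\|\mathsf A^{-1}-\tilde{\mathsf A}^{-1}\|_\infty\le\Lambda^2\|\mathsf A-\tilde{\mathsf A}\|_\infty$. Summing over the record,
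$$\mathbb E|x-\hat x|^2\le C\lambda^{2T},\qquad\mathbb E|\tilde x-x|^2\le CnT\|\mathsf A-\tilde{\mathsf A}\|_\infty^2.$$
Apply Lemma 3.1 conditionally to $(\hat x,x)$ and to $(\hat x,\tilde x)$. The triangle inequality, followed by averaging over $\zeta$ with Jensen's inequality, gives the claim. ∎

**Remark 2.** Below the threshold, the quiet subspace does not improve on the usual resolution $(nT)^{-1/2}$, for any network and any $\kappa$.

### B. A Resistor That Cannot Be Detected

Take first-order nodes with capacitance $a_{1,i}=\Delta t/4$ and leak $a_{0,i}=1/2$. Join nodes 1 and 2 by a conductance $\beta$, and leave any other nodes isolated. Then (1) has matrix
$$\mathsf A_\beta=I+\beta g(z)\,vv',\qquad v:=[1,-1,0,\dots,0]',$$
which belongs to $\Theta$ for small $\beta\ge0$.

**Theorem 3.2.** Fix $0<\epsilon<1/2$. Let $T\to\infty$ with $\kappa\ge2$, $0<\rho=o(T)$, $n\le(1-2\epsilon)T$ and $n=o(\kappa/\rho)$. Then $\liminf\mathcal R_T(n)\ge1/2$. This remains true if the network is known to be $\mathsf A_0$ or $\mathsf A_\beta$, where
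$$\beta^2:=\frac{5120\,\rho}{\epsilon^5T\kappa}.$$

*Proof.* For large $T$ we have $\kappa\beta^2\le1$, $\beta\le1/2$ and $\mathsf A_\beta\in\Theta$. We first check that $\mathsf A_\beta$ has margin at least $\rho$ under (6).

Put $Q:=\Sigma_2^{-1}\preceq\kappa I$. Let the $s$ columns of $W$ be an orthonormal basis of the quiet subspace, so that $QW=\kappa W$. The relevant blocks of the inverse PSD are
$$\begin{aligned}
K_{11}&=(I+\beta\mathbb G)^*(I+\beta\mathbb G)+\beta^2\mathbb G^*Q\mathbb G\ \preceq\ 8I,\\
K_{22}&=(I+\beta\mathbb G)^*Q(I+\beta\mathbb G)+\beta^2\mathbb G^*\mathbb G\ \preceq\ 5\kappa I,\\
-K_{12}&=\beta(\mathbb G+\mathbb G^*Q)+\beta^2\mathbb G^*(I+Q)\mathbb G,
\end{aligned}$$
where we used $\|\mathbb G\|\le2$.

The eigenvalues of $\operatorname{Re}\mathbb G$ are $1+\operatorname{Re}z_t\ge0$. The $j$-th closest root to $-1$ is at angular distance at least $(j-1)\pi/T$ from it. Hence the $j$-th smallest eigenvalue is at least $2(j-1)^2/T^2$. By Ky Fan's principle, for $s\ge2$,
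$$\operatorname{tr}W'(\operatorname{Re}\mathbb G)W\ge\frac2{T^2}\sum_{j=0}^{s-1}j^2\ge\frac{s^3}{4T^2}\ge\frac{\epsilon^2s}4.\tag{8}$$
The term $\beta\mathbb G^*Q$ therefore contributes at least $\beta\kappa\epsilon^2s/4$ to $-\operatorname{Re}\operatorname{tr}W'K_{12}W$. The other terms contribute nonnegative amounts. Lemma 2.1 applies with $\tau^2=\kappa\beta^2\epsilon^4/640$, and the margin is at least $\epsilon T\tau^2/8=\rho$.

Thus, with probability at least $1-2e^{-cT}$ over $F$, both $(\mathsf A_0,\Sigma)$ and $(\mathsf A_\beta,\Sigma)$ lie in $\mathcal C(\kappa,\rho)$. Their topologies differ. For any estimator, the error probabilities under $\mathbb P_{\mathsf A_0}$ and $\mathbb P_{\mathsf A_\beta}$ sum to at least $1-\mathrm{TV}$. Since $\|\mathsf A_\beta-\mathsf A_0\|_\infty=4\beta$, Theorem 3.1 gives
$$2\mathcal R_T(n)\ge1-C\sqrt{n\rho/\kappa}-Ce^{-cT}\to1.\qquad∎$$

The next two remarks assume the conditions of Theorem 2.1 and $\rho\ge1$.

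**Remark 3.** The edge is evident in the exact spectrum. Since $Q\succeq\kappa WW'$, (8) gives $-\operatorname{Re}\operatorname{tr}K_{12}\ge\beta\kappa\epsilon^3T/4$. At every frequency, $K_{12}$ therefore has an eigenvalue with real part at most $-\beta\kappa\epsilon^3/4$, which tends to $-\infty$. Given the exact spectrum, the algorithm of [1] keeps this edge for any fixed thresholds.

**Remark 4.** An observer who knows $\Sigma$ decides between $\mathsf A_0$ and $\mathsf A_\beta$ from one period, with error $O(1/\rho)$. Let $G_0$ be the lower triangular Toeplitz matrix of $g$, and use the statistic $X_2(0)'WW'G_0X_1(0)$.

Its mean under $\mathsf A_0$ is zero. Under $\mathsf A_\beta$ we have $\mathbb EX_1(0)X_2(0)'=\beta(G_0'+G_0\Sigma_2)+O(\beta^2)$ in norm, so the mean is
$$\beta\|W'G_0\|_F^2+O\big(\beta T(\kappa^{-1}+\beta)\big).$$
This is at least $c\beta T$ by (8), because $\mathbb G\mathbb G^*=2\operatorname{Re}\mathbb G$ and $\|\mathbb G-G_0\|_F=1$. Under both networks the variance is at most $C\,\mathbb E|W'X_2(0)|^2\le CT/\kappa$. Chebyshev's inequality bounds the error by $C/(\kappa\beta^2T)=O(1/\rho)$. The $T$ periods are thus the cost of not knowing the input.

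## IV. LEARNING THE STRUCTURE AT THE THRESHOLD

### A. Topology Learning Algorithm

The residual blocks $\tilde U_i(0),\dots,\tilde U_i(n-1)$ of a candidate can be computed from the record. Maximizing their Gaussian likelihood over the input covariances leads to the criterion
$$\mathcal L(\tilde{\mathsf A}):=\frac12\sum_{i=1}^m\log\det\sum_{k=0}^{n-1}\tilde U_i(k)\tilde U_i(k)'-T\log|\det\tilde{\mathsf A}(\infty)|.$$
The sample covariances here have size $T\times T$, rather than $mT\times mT$.

**Algorithm 1** (Penalized likelihood)

**Input:** The record, the period $T$, the class $\Theta$ and the bound $\kappa$.
**Output:** An edge set $\hat{\mathcal E}$.

1. For each topology, choose a maximal $(T\sqrt\kappa)^{-1}$-separated set, in $\|\cdot\|_\infty$, among the members of $\Theta$ with that topology. Let $\mathcal N$ be the union of these sets.
2. Find $\hat{\mathsf A}\in\mathcal N$ minimizing $\mathcal L(\tilde{\mathsf A})+T^{-1/6}|\mathcal E(\tilde{\mathsf A})|$.
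3. Return $\hat{\mathcal E}:=\mathcal E(\hat{\mathsf A})$.

### B. Guarantee of Exact Recovery

Fix a candidate. Let $Y_i$ and $Z_i$ be the $T\times n$ matrices with columns $\Gamma_i^{-1/2}\tilde U_i(k)$ and $\Sigma_i^{-1/2}U_i(k)$. With $f(Y):=\frac12\log\det YY'$, formula (5) gives
$$\mathcal L(\tilde{\mathsf A})-\mathcal L(\mathsf A)=D(\tilde{\mathsf A})+\sum_i\big[f(Y_i)-f(Z_i)\big].\tag{9}$$
When $n$ is close to $T$, the fluctuations of each log-determinant can exceed the margin. We show that they cancel. Put
$$N_i:=\mathbb E\,Y_i(k)Z_i(k)',\qquad\delta_i:=T-\|N_i\|_F^2\in[0,T].$$
The number $\delta_i$ measures how far the residual at node $i$ is from being a function of the true input at that node.

**Lemma 4.1.** Let $\kappa\le T^\gamma$, and let $q$ be an even integer with $2\le q\le c(n-T)$. With probability at least $1-Ce^{-q}$,
$$|f(Y_i)-f(Z_i)|\le C\sqrt{q(1+\delta_i)/(n-T)}.$$

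**Lemma 4.2.** For every candidate, $\delta_i\le Ce^{2D(\tilde{\mathsf A})}\sqrt T\log T$.

Both lemmas are proved in the Appendix. The second is what handles loops: a candidate cannot mix the inputs substantially while keeping its residuals nearly independent.

**Theorem 4.1.** Let $1\le\kappa\le T^\gamma$, $\rho\ge T^{-1/7}$ and $n\ge T+T/\sqrt{\log T}$. For large $T$, Algorithm 1 returns the topology of any model in $\mathcal C(\kappa,\rho)$ with probability at least $1-C/T$.

*Proof.* The set $\Theta$ lies in a ball of radius $\Lambda$ in a space of dimension $m^2(l+1)$, so $|\mathcal N|\le T^C$. Apply Lemma 4.1 with $q$ the least even integer above $\log(T|\mathcal N|)$, and take a union bound. With probability at least $1-C/T$, for every candidate in $\mathcal N$, the sum in (9) has modulus at most
$$C(\log T)^{3/4}\sqrt{(1+\max_i\delta_i)/T}.$$

Since $\delta_i\le T$, this is at most $C_1(\log T)^{3/4}$ for a constant $C_1$. If $D\ge2C_1(\log T)^{3/4}$, it is at most $D/2$. Otherwise $e^{2D}=T^{o(1)}$, and Lemma 4.2 makes it at most $T^{-1/4+o(1)}$. In both cases,
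$$\tfrac12D(\tilde{\mathsf A})-T^{-1/5}\le\mathcal L(\tilde{\mathsf A})-\mathcal L(\mathsf A)\le\tfrac32D(\tilde{\mathsf A})+T^{-1/5}.\tag{10}$$

Some $\mathsf A^\circ\in\mathcal N$ has the true topology $\mathcal E$ and lies within $(T\sqrt\kappa)^{-1}$ of $\mathsf A$. For this candidate, $\|\Sigma^{-1/2}\mathbb M\Sigma^{1/2}-I\|\le\Lambda/T$. Taking $\tilde\Sigma=\Sigma$ in (4) gives $D(\mathsf A^\circ)\le C/T$.

Subtract $\mathcal L(\mathsf A)$ from the penalized criterion. By (10), the result is

- at most $|\mathcal E|T^{-1/6}+2T^{-1/5}$ at $\mathsf A^\circ$;
- at least $\rho/2-T^{-1/5}$ at a candidate that omits a true edge;
- at least $(|\mathcal E|+1)T^{-1/6}-T^{-1/5}$ at a candidate whose edge set strictly contains $\mathcal E$.

For large $T$, the first quantity is smaller than the other two. ∎

## V. CONCLUSIONS

For uniformly stable networks of fixed size with block-independent Gaussian inputs, in the regime of Theorem 2.1, exact topology learning takes $(1+o(1))T^2$ samples in the worst case. The lower bound extends to every larger input class, including that of [1], which places no limit on the dynamic range. Thus a clear signature in the lifted spectrum does not imply that an edge can be learned from few periods.

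Three questions remain. The upper bound uses independence between periods, and longer input memory may raise the threshold. Algorithm 1 searches a set that is polynomial in $T$ but exponential in $m^2$. Finally, when $\kappa\lesssim\rho T$, Theorem 3.2 shows that order $\kappa/\rho$ periods are necessary, but we do not prove a matching upper bound.

## VI. APPENDIX

Both $\mathsf M$ and $\mathsf M^{-1}$ are analytic and bounded by $\Lambda^2$ on $|z|\ge\lambda$. Let $\xi(k)\in\mathbb R^{ml}$ collect $x(kT-1),\dots,x(kT-l)$. Solving (1) over one period gives
$$\tilde U(k)=\mathbb M_0U(k)+\mathcal O\xi(k),\qquad\xi(k+1)=\mathcal F\xi(k)+\mathcal JU(k)\tag{11}$$
for constant matrices, where $\mathcal F$ has spectral radius less than one. Consequently $\mathbb M(\omega)-\mathbb M_0$ has rank at most $ml$, and $N_i=\Gamma_i^{-1/2}(\mathbb M_0)_{ii}\Sigma_i^{1/2}$.

### Proof of Lemma 4.1

*Step 1: independent columns.* Let $Y,Z$ be standard Gaussian $p\times n$ matrices whose column pairs are jointly Gaussian and i.i.d., with cross covariance $N$. We claim that for even $q\le(n-p)/2$,
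$$\|f(Y)-f(Z)\|_{L^q}\le3\sqrt{q\,(p-\|N\|_F^2)/(n-p)}.\tag{12}$$

The function $f$ is unchanged by orthogonal transformations of the rows. So we may assume $N=\operatorname{diag}(\cos\phi_a)$ with $0\le\phi_a\le\pi/2$. Row by row, $Y_a=Z_a\cos\phi_a+H_a\sin\phi_a$, where $H$ is standard Gaussian and independent of $Z$. For $0\le t\le1$, set
$$Z^t_a:=Z_a\cos t\phi_a+H_a\sin t\phi_a,\qquad H^t_a:=-Z_a\sin t\phi_a+H_a\cos t\phi_a.$$
For each $t$ these are independent standard Gaussian matrices, and
$$\frac d{dt}f(Z^t)=\sum_a\phi_a\langle\nabla_af(Z^t),H^t_a\rangle.$$

Row $a$ of $\nabla f(Z)=(ZZ')^{-1}Z$ has squared norm $((ZZ')^{-1})_{aa}$. This has the law of $1/\chi^2_{n-p+1}$, whose $L^{q/2}$ norm is at most $1/(n-p+1-q)$. Given $Z^t$, the derivative is a centered Gaussian of variance $\sum_a\phi_a^2|\nabla_af|^2$. By Minkowski's inequality, its $L^q$ norm is at most $(2q\sum_a\phi_a^2/(n-p))^{1/2}$.

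In particular the derivative is almost surely integrable, so the analytic function $t\mapsto\det Z^t(Z^t)'$ has no zero on $[0,1]$. Integrating in $t$ and using $\phi_a\le\frac\pi2\sin\phi_a$ proves (12).

*Step 2: memory between periods.* Put $r:=2ml$ and $p:=T-r$. Consider the functionals $w'Y_i(k)$ that have zero coefficient on $\xi(k)$ in (11) and are uncorrelated with $\mathcal JU(k)$. These are at most $r$ linear conditions on $w$. Such a functional depends only on $U(k)$ and is uncorrelated with the whole sequence $\xi$. It is therefore uncorrelated with every other column of $Y_i$.

Rotate the rows so that the first $p$ are of this kind. They form a standard Gaussian matrix $Y^{(1)}$, independent of the remaining $r$ rows $Y^{(2)}$. Then
$$f(Y_i)=f(Y^{(1)})+\tfrac12\log\det\big(Y^{(2)}P\,Y^{(2)\prime}\big),$$
where $P$ projects onto the kernel of $Y^{(1)}$. It is a uniformly random projection of rank $n-p$, independent of $Y^{(2)}$.

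Write $Y_i(k)=\sum_{j\ge0}L_j\Sigma^{-1/2}U(k-j)$. Each $\|L_j\|\le1$, because $\operatorname{Cov}Y_i(k)=I$. Since $\Gamma_i\succeq\Lambda^{-4}\kappa^{-1}I$, we also have $\|L_j\|\le C\sqrt\kappa\,\lambda^{(j-1)T}$ for $j\ge2$. Thus $\sum_j\|L_j\|\le3$ for large $T$. For a unit vector $a\in\mathbb R^r$, the covariance of $v:=Y^{(2)\prime}a$ therefore has trace $n$ and norm at most 9.

By [17], a vector $v\sim N(0,S)$ satisfies
$$\big||v|^2-\operatorname{tr}S\big|\le2\|S\|_F\sqrt q+2\|S\|q$$
with probability at least $1-2e^{-q}$. Apply this to $v$, and to the numerator and denominator in $|Pv|^2/|v|^2\sim\chi^2_{n-p}/(\chi^2_{n-p}+\chi^2_p)$. It gives $|Pv|^2/(n-p)=1+O(\sqrt{q/(n-T)})$.

Let $a$ run over the coordinate vectors and their normalized pairwise sums. This controls every entry of $Y^{(2)}PY^{(2)\prime}$, so with probability at least $1-Ce^{-q}$,
$$f(Y_i)=f(Y^{(1)})+\tfrac r2\log(n-p)+O\big(\sqrt{q/(n-T)}\big).$$
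The same holds for $Z_i$, which is the case $\tilde{\mathsf A}=\mathsf A$.

*Step 3: combination.* Column $k$ of $Y^{(1)}$ and of $Z^{(1)}$ depends only on $U(k)$, so Step 1 applies to this pair. After the rotations, its cross covariance $N$ is obtained from the contraction $N_i$ by deleting $r$ rows and $r$ columns. Hence $p-\|N\|_F^2\le\delta_i+r$. Markov's inequality applied to (12) completes the proof. ∎

### Proof of Lemma 4.2

Write $D:=D(\tilde{\mathsf A})$ and $V:=\Gamma^{-1/2}\mathbb M(\omega)\Sigma^{1/2}$. The minimum in (4) is attained at $\Gamma$, so there is a frequency at which the eigenvalues $y$ of $VV^*$ satisfy $\sum\psi(y)\le2D$. Fix this frequency.

Each $y$ lies in $[e^{-1-2D},\,2+4D]$. Using $(y-1)^2\le2\max(1,y)\psi(y)$, we obtain
$$\|V^{-1}-V^*\|_F^2=\sum_y\frac{(y-1)^2}y\le4De^{1+2D}.$$
Therefore
$$V_{ii}(V^{-1})_{ii}=V_{ii}V_{ii}^*+\Xi,\qquad\|\Xi\|_F\le Ce^{2D}.\tag{13}$$

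The left side equals $\Gamma_i^{-1/2}\mathbb M_{ii}(\mathbb M^{-1})_{ii}\Gamma_i^{1/2}$. Its eigenvalues do not depend on the input covariances. They are the values $R(z_t)$ of the relative gain
$$R(z):=\mathsf M_{ii}(z)\,(\mathsf M(z)^{-1})_{ii}=\sum_{j\ge0}r_jz^{-j},\qquad r_j\in\mathbb R,\quad|r_j|\le\Lambda^4\lambda^j.$$
Since $V_{ii}V_{ii}^*$ is Hermitian, Schur triangularization of (13) gives $\sum_t(\operatorname{Im}R(z_t))^2\le\|\Xi\|_F^2$.

For $1\le j\le T/4$, summing over the roots gives
$$\frac{2\iota}T\sum_tz_t^{\,j}\operatorname{Im}R(z_t)=r_j+O(\lambda^{T/2}).$$
By Cauchy–Schwarz, $|r_j|\le Ce^{2D}/\sqrt T$ for these $j$.

Now $g(-1)=0$, so $\mathsf A(-1)$, $\tilde{\mathsf A}(-1)$ and $\mathsf M(-1)$ are diagonal. Hence $R(-1)=1$. Use the last bound on $r_j$ for $j\le\log T/\log(1/\lambda)$, and the geometric bound for larger $j$. This yields
$$|r_0-1|\le\sum_{j\ge1}|r_j|\le Ce^{2D}\log T/\sqrt T.$$

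Take traces in (13). The left side gives $\sum_tR(z_t)=Tr_0+O(T\lambda^T)$, and $|\operatorname{tr}\Xi|\le\sqrt T\|\Xi\|_F$. So
$$\|V_{ii}\|_F^2\ge T-Ce^{2D}\sqrt T\log T.$$
By (11), $N_i$ and $V_{ii}$ agree on a subspace of codimension at most $ml$. Thus $\|N_i\|_F^2\ge\|V_{ii}\|_F^2-ml(2+4D)$, which proves the lemma. ∎

## REFERENCES

[1] H. Doddi, S. Talukdar, D. Deka and M. Salapaka, "Exact topology learning in a network of cyclostationary processes," *American Control Conference*, 2019. arXiv:1903.09210.

[2] D. Materassi and M. V. Salapaka, "On the problem of reconstructing an unknown topology via locality properties of the Wiener filter," *IEEE Trans. Automatic Control*, 2012.

[3] S. Talukdar, D. Deka, H. Doddi, D. Materassi, M. Chertkov and M. V. Salapaka, "Physics informed topology learning in networks of linear dynamical systems," *Automatica*, 2020.

[4] S. Talukdar, M. Prakash, D. Materassi and M. V. Salapaka, "Reconstruction of networks of cyclostationary processes," *IEEE Conference on Decision and Control*, 2015.

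[5] H. Doddi, D. Deka, S. Talukdar and M. Salapaka, "Estimating linear dynamical networks of cyclostationary processes," arXiv:2009.12667.

[6] H. Doddi, D. Deka, S. Talukdar and M. Salapaka, "Efficient and passive learning of networked dynamical systems driven by non-white exogenous inputs," *AISTATS*, 2022.

[7] M. S. Veedu, D. Deka and M. V. Salapaka, "Information theoretically optimal sample complexity of learning dynamical directed acyclic graphs," *AISTATS*, 2024.

[8] A. Rayas, J. Cheng, R. Anguluri, D. Deka and G. Dasarathy, "Learning networks from wide-sense stationary stochastic processes," arXiv:2412.03768.

[9] X. Kang and B. Hajek, "Lower bounds on information requirements for causal network inference," arXiv:2102.00055.

[10] I. S. Reed, J. D. Mallett and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerospace and Electronic Systems*, 1974.

[11] B. D. Robinson, R. Malinas and A. O. Hero III, "Space-time adaptive detection at low sample support," arXiv:2010.03388.

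[12] N. Lawrence, "Probabilistic non-linear principal component analysis with Gaussian process latent variable models," *J. Machine Learning Research*, 2005.

[13] D.-T. Pham and J.-F. Cardoso, "Blind separation of instantaneous mixtures of nonstationary sources," *IEEE Trans. Signal Processing*, 2001.

[14] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," Lecture Notes in Mathematics 1206, 1986.

[15] E. Bristol, "On a new measure of interaction for multivariable process control," *IEEE Trans. Automatic Control*, 1966.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001, Theorem II.13.

[17] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Annals of Statistics*, 2000, Lemma 1.
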